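# A secant variable-norm method and the cost of unknown coordinates in unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Large minimization problems often have a local structure in some system of orthonormal coordinates. We ask what a method loses when it is not told that system. We assume that the Hessian is $L$-Lipschitz from the maximum norm of the unknown coordinates to the spectral norm, and that the initial optimality gap is at most $\delta n$. Neither convexity nor a bound on the Hessian is assumed. The goal is a point whose partial derivatives in those coordinates have mean absolute value at most $\varepsilon$. For $\Gamma=\delta L^{1/2}\varepsilon^{-3/2}\ge1$, the known evaluation bounds are $O(\Gamma)$ when the coordinates are given and $O(n^{1/4}\Gamma)$, by cubic regularization, when they are not. We introduce a deterministic method that, given $L$ and $\varepsilon$, builds a variable norm from differences of Hessians. It uses $O(n^{1/7}\Gamma)$ Hessians and $O(n^{1/7}\Gamma\log n)$ function values and gradients. The exponent $1/7$ is optimal on this class, even if derivatives of all orders are available. For absolute constants $c,C$, deterministic methods need $\Omega(n^{1/7}\Gamma)$ evaluations when $C\le\Gamma\le cn^{6/7}$, and randomized methods need $\Omega((n/\log n)^{1/7}\Gamma)$ when $C\le\Gamma\le c(n/\log n)^{2/7}$. A randomized variant also reduces the mean negative part of the Hessian eigenvalues to $\sqrt{L\varepsilon}$, at an expected extra cost $O(\Gamma)$.

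**Keywords** Smooth unconstrained minimization · Variable norms · Secant information · Partial separability · Evaluation complexity

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

in which $f$ is twice continuously differentiable, bounded below and possibly nonconvex, and $n$ is very large.

Martínez and Raydan [14,15] proposed methods for (1) that choose their own coordinates. At each iteration, the eigenvectors of the Hessian define a norm and a change of variables that make the model separable. Third-order terms are estimated from the difference of two Hessians. The $O(\varepsilon^{-3/2})$ bound in [15] contains explicit powers of $n$ and draws no benefit from the secant information. Its authors argue informally that some dependence on $n$ is unavoidable, because Lipschitz constants change with the norm.

This raises two questions. How much dependence on $n$ is unavoidable for a method that is not given good coordinates? Can differences of Hessians reduce it? We answer both in the following setting, where $\|\cdot\|$ denotes the spectral norm of a matrix.

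**Assumption A** There is an orthogonal matrix $U$ such that

$$\|\nabla^2f(x+w)-\nabla^2f(x)\|\le L\|Uw\|_\infty\quad\text{for all }x,w\in\mathbb R^n,\tag{2}$$

and the initial point satisfies $f(x^0)-\inf f\le\delta n$.

The point of this normalization is that $L$ and $\delta$ remain bounded as typical large problems grow. For example, let

$$f(x)=q(x)+\sum_jf_j\big((Ux)_{I_j}\big)+n\,h(x/\sqrt n).$$

Here $q$ is any quadratic, the sum is partially separable in the sense of Griewank and Toint [12], and $h$ is a weak dense coupling. Suppose that $h$ and the $f_j$ have $\ell$-Lipschitz Hessians in the Euclidean norm, that $|I_j|\le m$, and that each index belongs to at most $m$ sets $I_j$. Then (2) holds with $L=(m^{3/2}+1)\ell$.

Stationarity is also measured per variable. With $\lambda_i(x)$ the eigenvalues of $\nabla^2f(x)$, we define

$$\mu_U(x)=\frac1n\|U\nabla f(x)\|_1,\qquad \nu(x)=\frac1n\sum_{i=1}^n\max\{0,-\lambda_i(x)\},\qquad\Gamma=\delta L^{1/2}\varepsilon^{-3/2}.$$

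Suppose $\Gamma\ge1$. If $U$ is known, the general-norm regularization method of Gratton and Toint [11] reaches $\mu_U\le\varepsilon$ in $O(\Gamma)$ evaluations. If $U$ is unknown, Euclidean cubic regularization [5,17] can be run until $\|\nabla f\|_2\le\varepsilon\sqrt n$, and its bound becomes $O(n^{1/4}\Gamma)$. Its bound for obtaining $\nu\le\sqrt{L\varepsilon}$ through the smallest eigenvalue is $O(n\Gamma)$.

Recent work improves the exponent of $\varepsilon$ when third derivatives are Lipschitz. This has been done with secant tensors [6,20], and, by He and Zhang [13], without tensors. In the present scaling, the bound of [13] grows like $n^{1/3}$ up to logarithms. We know of no earlier bound below $n^{1/4}$ under Assumption A with $U$ unknown.

We show that the correct power is $n^{1/7}$. Our method takes short steepest-descent steps in a norm that accumulates squared differences of Hessians. A matching lower bound shows that no method that lacks $U$ can have a smaller exponent. On this class, therefore, the contention of [15] holds for methods that must find their own coordinates, and secant information is enough to attain the best exponent.

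Several ingredients have precedents.

- Raising weights after a failed step, and counting failures through an energy, is the width reduction of Christiano et al. [7]. Adil et al. [1] used it to solve $\ell_3$ regression with about $n^{1/7}$ linear systems. Their problem is convex and its coordinates are known.
- The value $1/7=\frac12\cdot\frac27$ reflects the exponent $2/7$ of convex second-order optimization [2,16].
- Searching a failed step for new information is familiar in nonsmooth optimization [9,22]. Sequences of short steps with a slowly varying direction appear in [8], and metrics built from sums of squares in [10].
- A dimensional cost of rotational invariance is known in statistical learning [18].

The paper proceeds as follows. Section 2 presents the model algorithm and its complexity. Section 3 shows how to compute the correction required after a rejected step. Section 4 proves the lower bounds, and Section 5 discusses limitations and open questions.

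## 2 Model algorithm and complexity properties

We use the normalized quantities

$$\langle a,b\rangle=\frac{a^Tb}{n},\qquad|a|=\langle a,a\rangle^{1/2},\qquad\|a\|_U=\|Ua\|_\infty,\qquad F=\frac fn.$$

With respect to $\langle\cdot,\cdot\rangle$, the gradient and Hessian of $F$ are $\nabla f$ and $\nabla^2f$. Moreover,

$$|a|\le\|a\|_U\le\sqrt n\,|a|,\qquad\mu_U(x)=\max_{\|w\|_U\le1}\langle\nabla f(x),w\rangle.$$

Put $r=(\varepsilon/(100L))^{1/2}$ and replace $f$ by $x\mapsto f(rx)/(Lr^3)$. In Sects. 2 and 3 we assume, except in the statements of the theorems, that this scaling has been made. Then (2) holds with $L=1$, the target is $\mu_U\le100$, and

$$F(x^0)-\inf F\le1000\,\Gamma.\tag{3}$$

Let $N=\max\{6,\lceil n^{1/7}\rceil\}$. By (2),

$$\|\nabla^2f(x+s)-\nabla^2f(x)\|\le N^{7/2}|s|.\tag{4}$$

A difference of Hessians may therefore be large. The first lemma says that it is nevertheless small on vectors with bounded entries in the unknown coordinates.

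**Lemma 2.1** *Let $M=\nabla^2f(x+s)-\nabla^2f(x)$. Then*

$$|Mw|\le|s|\,\|w\|_U\quad\text{for all }w,\qquad\frac1n\operatorname{tr}M^2\le|s|^2.\tag{5}$$

*Proof* Fix $v$, $w$ and $t>0$, and define $G_t(y)=t^{-1}\langle\nabla f(y+tw)-\nabla f(y),v\rangle$. Its gradient is $t^{-1}(\nabla^2f(y+tw)-\nabla^2f(y))v$, which has norm at most $\|w\|_U|v|$ by (2). Hence

$$|G_t(x+s)-G_t(x)|\le|s|\,\|w\|_U|v|.$$

Letting $t\to0$ gives $|\langle Mw,v\rangle|\le|s|\,\|w\|_U|v|$, which is the first inequality. For the second, take $Uw$ to be a vector of independent random signs. Then $\|w\|_U=1$ and $\mathbb E|Mw|^2=\operatorname{tr}M^2/n$. □

For a symmetric matrix $M$, let $P_M$ be the orthogonal projector onto the eigenvectors whose eigenvalues have modulus at least 1. In the model algorithm below, Step 4 states only the condition that a correction must satisfy. Its computation is left to Sect. 3.

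**Algorithm 2.1** Given $x^0$, set $k\leftarrow0$.

**Step 1:** Set $g=\nabla f(x^k)$, $H=\nabla^2f(x^k)$, $R=I+H^2$, $y=x^k$ and $j=0$.

**Step 2:** Solve $Ru=g$. If $\langle g,u\rangle\le64$, stop and return $\hat x=x^k-Hu$. Otherwise set $d=-8u/\langle g,u\rangle$ and $y^+=y+d/N$, and test

$$F(y^+)\le F(y)-1/N.\tag{6}$$

If (6) holds, go to Step 3. Otherwise go to Step 4.

**Step 3 (acceptance):** Compute

$$M=\nabla^2f(y^+)-\nabla^2f(y),\qquad e=\nabla f(y^+)-\nabla f(y)-H(y^+-y).$$

Update $R\leftarrow R+NM^2+(N/n)ee^T$, $y\leftarrow y^+$ and $j\leftarrow j+1$. If $j<N$, go to Step 2. Otherwise set $x^{k+1}=y$, $k\leftarrow k+1$, and go to Step 1.

**Step 4 (rejection):** Find points $p,p'$ such that $M=\nabla^2f(p')-\nabla^2f(p)$ satisfies

$$|p'-p|\le\frac1N,\qquad|P_Md|^2\ge\frac1{32N}.\tag{7}$$

Update $R\leftarrow R+NM^2$ and go to Step 2.

*Remarks*

1. The work done for one value of $k$ is called a *cycle*. Within a cycle, $g$ and $H$ are fixed and $R$ increases.
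2. The algorithm never uses $U$. Its subproblem is a positive definite linear system, even when $H$ is indefinite.
3. The vector $d$ is a steepest-descent direction for $g$ in the variable norm $\langle R\,\cdot,\cdot\rangle^{1/2}$. More precisely, it attains the *energy*
$$E=\min\{\langle Rv,v\rangle:\langle g,v\rangle=-8\}=\frac{64}{\langle g,u\rangle}.\tag{8}$$
A trial point is formed only if $E<1$. Hence $|d|\le1$, and all trial segments of a cycle lie within distance 1 of $x^k$ in the norm $|\cdot|$.

The next lemma shows that $d$, although computed from the gradient at $x^k$, is still a good direction at $y$.

**Lemma 2.2** *Whenever a trial point is formed,*

$$\langle\nabla f(y),d\rangle\le-6,\qquad|\langle\nabla^2f(y)d,d\rangle|\le2.\tag{9}$$

*Proof* Let $M_i,e_i$, $i=1,\dots,j$, come from the previous acceptances of the cycle. Then

$$\nabla f(y)=g+H(y-x^k)+\sum_ie_i,\qquad\nabla^2f(y)=H+\sum_iM_i.$$

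Since $\langle Rd,d\rangle<1$, each of $|Hd|^2$, $N\sum_i\langle e_i,d\rangle^2$ and $N\sum_i|M_id|^2$ is at most 1. As $j\le N$, the Cauchy–Schwarz inequality gives $\sum_i|\langle e_i,d\rangle|\le1$ and $\sum_i|M_id|\le1$. Both claims now follow from $\langle g,d\rangle=-8$, $|y-x^k|\le1$ and $|d|\le1$. □

Rejections are counted through the energy.

**Lemma 2.3** *A cycle contains at most $64N$ rejections.*

*Proof* The energy does not decrease during a cycle. Consider a rejection, and let $v$ satisfy $\langle g,v\rangle=-8$. Since $d$ solves (8) and $R\succeq I$,

$$\langle Rv,v\rangle=E+\langle R(v-d),v-d\rangle\ge E+|P_M(v-d)|^2.$$

Also $|Mv|\ge|P_Mv|$. Therefore, by (7),

$$\langle(R+NM^2)v,v\rangle\ge E+|P_M(v-d)|^2+|P_Mv|^2\ge E+\tfrac12|P_Md|^2\ge E+\frac1{64N}.$$

After $64N$ rejections the energy is at least 1, and the algorithm stops. □

By Lemma 2.1, the terms added to $R$ are small on the unit ball of $\|\cdot\|_U$. This allows the stopping test to certify stationarity in coordinates that the algorithm does not know.

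**Lemma 2.4** *If the algorithm stops in cycle $k$, then $|\hat x-x^k|\le8$ and $\mu_U(\hat x)\le100$.*

*Proof* Write $R=I+H^2+\Lambda$, and let $\|w\|_U\le1$. The matrix $\Lambda$ contains at most $65N$ terms $NM^2$. Each comes from two points at distance at most $1/N$, so (5) gives $N|Mw|^2\le1/N$.

The matrix $\Lambda$ also contains at most $N$ terms $(N/n)ee^T$, where

$$e=\int_0^{1/N}\big(\nabla^2f(y+td)-H\big)d\,dt.$$

Since $|y+td-x^k|\le1$ and $|d|\le1$, (5) gives $|\langle e,w\rangle|\le1/N$. Each such term thus contributes $N\langle e,w\rangle^2\le1/N$. Adding all the contributions,

$$\langle(I+\Lambda)w,w\rangle\le67.$$

At termination, $\langle Ru,u\rangle\le64$. Put $s=-Hu$. Then $|s|\le8$ and $g+Hs=(I+\Lambda)u$. The Cauchy–Schwarz inequality for $I+\Lambda$ yields

$$\langle g+Hs,w\rangle\le8\sqrt{67}<66.$$

Finally, by (5),

$$\langle\nabla f(x^k+s)-g-Hs,w\rangle=\int_0^1\langle s,(\nabla^2f(x^k+ts)-H)w\rangle\,dt\le\frac{|s|^2}2\le32.$$

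Adding these inequalities and maximizing over $w$ finishes the proof. □

Lemma 3.2 will show that Step 4 can always be carried out with at most three Hessians and $O(\log N)$ function values and gradients. This gives the first-order complexity result.

**Theorem 2.1** *Suppose that Assumption A holds, and let $\varepsilon>0$. Apply Algorithm 2.1 to the scaled problem, with Step 4 performed by Algorithm 3.1. Then it stops after at most*

$$194\,N\,(1+1000\,\Gamma)=O\big(n^{1/7}(1+\Gamma)\big)$$

*Hessian evaluations and $O(N(1+\Gamma)\log N)$ evaluations of $f$ and $\nabla f$. In the original scale, the returned point satisfies $\mu_U(\hat x)\le\varepsilon$ for every orthogonal $U$ for which (2) holds.*

*Proof* A completed cycle reduces $F$ by at least 1. By (3), at most $1+1000\Gamma$ cycles are started. By Lemmas 2.3 and 3.2, each uses at most $1+N+3\cdot64N\le194N$ Hessians and $O(N\log N)$ other evaluations. Lemma 2.4 gives the last assertion. □

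We now turn to curvature. The dependence on $n$ disappears if the step moves along all negative eigenvectors at once, with independent coefficients. Steps in large eigenspaces of the Hessian were used by Subag [19] for spin glasses.

**Lemma 2.5** *Let $P$ project onto the negative eigenspace of $\nabla^2f(x)$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Then*

$$\mathbb EF(x+P\xi)\le F(x)-\frac{\nu(x)}2+\frac13.$$

*Moreover, $\nu(x+s)\le\nu(x)+|s|$ for all $s$.*

*Proof* By (5) and the Cauchy–Schwarz inequality, every $Q$ with $0\preceq Q\preceq I$ satisfies

$$\frac1n\big|\operatorname{tr}Q\big(\nabla^2f(x+s)-\nabla^2f(x)\big)\big|\le|s|.\tag{10}$$

Since $\nu(x)$ is the maximum of $-\operatorname{tr}(Q\nabla^2f(x))/n$ over these $Q$, the second assertion follows.

The Hessian grows at most linearly, so Gaussian integration by parts is valid. With (10) and $\mathbb E|P\xi|\le1$, it gives

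$$\frac d{dt}\mathbb EF(x+\sqrt t\,P\xi)=\frac1{2n}\mathbb E\operatorname{tr}\big(P\nabla^2f(x+\sqrt t\,P\xi)\big)\le-\frac{\nu(x)}2+\frac{\sqrt t}2.$$

Integration over $[0,1]$ proves the first assertion. □

Consider the following step, to be executed before each Step 1.

**Step 0:** While $\nu(x^k)>1$, draw a new $\xi$, and replace $x^k$ by $x^k+P\xi$ if this reduces $f$. Here $P$ is computed at the current $x^k$.

**Theorem 2.2** *Under the hypotheses of Theorem 2.1, the algorithm with Step 0 stops almost surely. In the original scale, the returned point satisfies*

$$\mu_U(\hat x)\le\varepsilon,\qquad\nu(\hat x)\le\sqrt{L\varepsilon}.$$

*Steps 1–4 obey the bounds of Theorem 2.1. The expected total number of draws at Step 0 is at most $6000\,\Gamma$, and each costs one function value and at most one Hessian.*

*Proof* Step 0 never increases $F$, so the count of cycles is unchanged. By Lemma 2.5, each draw reduces $F$ by at least $1/6$ in conditional expectation. The total reduction is bounded by (3), which gives the bound on the expected number of draws.

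In the last cycle $\nu(x^k)\le1$. Lemmas 2.4 and 2.5 then give $\nu(\hat x)\le9$. In the original scale, this is $9Lr\le\sqrt{L\varepsilon}$. □

Two comments complete this section. First, the proof of Theorem 2.1 uses only the fact that $\|\cdot\|_U$ is a norm lying between $|\cdot|$ and $N^{7/2}|\cdot|$. It therefore applies to any unknown norm between $|\cdot|$ and $K|\cdot|$, with $K$ known, and gives the factor $K^{2/7}$.

Second, the values $f(x^k)$ decrease, but the final step from $x^k$ to $\hat x$ is not subjected to a descent test. We do not claim that $f(\hat x)\le f(x^0)$.

## 3 Computing the secant correction

If (6) fails, the curvature along $d$ must become large somewhere on the trial segment. If the resulting change of the Hessian has moderate norm, a substantial part of $d$ lies in the affected eigenspace, and (7) follows.

If the change has very large norm, it may be concentrated on a direction $z$ that is almost orthogonal to $d$. We then use the symmetry of mixed derivatives. Since moving along $d$ changes the Hessian on $z$, moving along $z$ must change the Hessian on $d$. This transversal secant supplies the correction.

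The required points are found by bisection. Given a function $\psi$ on $[0,b]$, halve the interval $\lceil3\log_2N\rceil$ times, always keeping a half with the larger difference quotient. Let $\operatorname{Bis}(\psi,b)$ be the left endpoint of the final interval.

**Lemma 3.1** *If $\psi'$ is $\kappa$-Lipschitz, then $t=\operatorname{Bis}(\psi,b)$ satisfies*

$$\psi'(t)\ge\frac{\psi(b)-\psi(0)}b-\frac{\kappa b}{N^3}.$$

*Proof* The difference quotient does not decrease during bisection. The final interval has length at most $b/N^3$, and $\psi'$ equals its difference quotient at one of its points. □

**Algorithm 3.1** Let $y$ and $d$ be such that (6) fails, and define $\varphi(t)=F(y+td)$.

**Step 1:** Compute $t_1=\operatorname{Bis}(\varphi,1/N)$ and $t_2=\operatorname{Bis}(\varphi',t_1)$.

**Step 2:** Compute $M_1=\nabla^2f(y+t_2d)-\nabla^2f(y)$. If $\|M_1\|\le N^2$, return $M=M_1$.

**Step 3:** Choose an eigenvector $z$ of $M_1$ with $|z|=1$, and a sign $\sigma$, such that $\sigma\langle M_1z,z\rangle>N^2$. With $\zeta=N^{-3/2}/2$, define

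$$\psi(t)=\frac\sigma\zeta\langle\nabla f(y+td+\zeta z)-\nabla f(y+td),z\rangle.$$

**Step 4:** Compute $t_3=\operatorname{Bis}(\psi,t_2)$ and return

$$M=\nabla^2f(y+t_3d+\zeta z)-\nabla^2f(y+t_3d).$$

**Lemma 3.2** *Algorithm 3.1 is well defined and returns a difference of Hessians that satisfies (7). It uses at most three new Hessians and $O(\log N)$ function values and gradients.*

*Proof* The evaluation count is clear. The first condition in (7) holds because $t_2|d|\le1/N$ and $\zeta\le1/N$.

By (4) and (9), $\varphi''$ is $N^{7/2}$-Lipschitz, and $|\varphi''|\le2+N^{5/2}$ on $[0,1/N]$. Since (6) fails, the difference quotient of $\varphi$ on this interval exceeds $-1$. Lemma 3.1 gives $\varphi'(t_1)\ge-2$.

As $\varphi'(0)\le-6$, we have $t_1>0$, and the difference quotient of $\varphi'$ on $[0,t_1]$ is at least $4N$. A second application of Lemma 3.1 gives $\varphi''(t_2)\ge4N-1$. Hence $t_2>0$ and

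$$\langle M_1d,d\rangle\ge4N-3.$$

Suppose that the algorithm returns at Step 2. Then

$$4N-3\le\langle Md,d\rangle\le1+N^2|P_Md|^2,$$

so $|P_Md|^2\ge1/N$.

Now suppose that Step 3 is reached. By (4),

$$\big|\psi(t)-\sigma\langle\nabla^2f(y+td)z,z\rangle\big|\le\frac{N^{7/2}\zeta}2=\frac{N^2}4.$$

Thus $\psi(t_2)-\psi(0)\ge N^2/2$, and the difference quotient of $\psi$ on $[0,t_2]$ is at least $N^3/2$. Furthermore,

$$\psi'(t)=\frac\sigma\zeta\big\langle\big(\nabla^2f(y+td+\zeta z)-\nabla^2f(y+td)\big)d,z\big\rangle$$

is Lipschitz with constant $2N^{7/2}/\zeta=4N^5$. Lemma 3.1 gives $\psi'(t_3)\ge N^3/2-4N\ge N^3/4$. Therefore

$$|Md|\ge\zeta N^3/4=N^{3/2}/8.$$

On the other hand, (4) gives $\|M\|\le N^2/2$. It follows that

$$\frac{N^3}{64}\le|Md|^2\le1+\frac{N^4}4|P_Md|^2.$$

Since $N^3\ge128$, we conclude that $|P_Md|^2\ge1/(32N)$. □

## 4 A family of hard problems

In this section, a *method* is any procedure that selects points one at a time. It may use $n,L,\delta,\varepsilon$, its own random choices, and the values of $f$ and of all its derivatives at earlier points. It is not given $U$. The returned point counts as a selected point, and $x^0=0$.

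We use the chain functions and random rotations of [4,21]. The function has $T$ stages, each of which takes about $J$ evaluations to cross. Within a stage, consecutive variables are linked as in the convex second-order lower bound of [2]. As in Zhou's construction [23], a stage is entered through its first variable and read through a suffix. The new requirement is to choose $U$ so that the links are sparse while the descent directions are spread over many coordinates.

We treat deterministic and randomized methods together, with the following parameters:

- **(D)** $J=\lfloor n^{1/7}\rfloor\ge2$, $\;1\le T\le n/(6J)$, and $\omega(x)\equiv1$.
- **(R)** $J=\lfloor(n/(192\ln n))^{1/7}\rfloor$, $\;1\le T\le J^2/110$, and $\omega(x)=(1+|x|^2/J^4)^{1/2}$.

In both cases $J^7\le n$, $(2J+1)T\le n/2$ and $\omega\ge1$. In case (R), the gradient of $\omega$ has norm at most $J^{-2}$. Its second and third derivatives have norms $O(J^{-4})$ and $O(J^{-6})$, with respect to $|\cdot|$.

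Let $v_{k,j}$, for $1\le k\le T$ and $0\le j\le2J$, be orthonormal for $\langle\cdot,\cdot\rangle$. Define the functions

$$p_k=\langle v_{k,0},x\rangle,\qquad t_k=J^{-1/2}\sum_{j=J+1}^{2J}\langle v_{k,j},x\rangle,\qquad t_0=\omega(x),$$

and the vectors

$$a_{k,1}=J^{-1/2}v_{k,0}-v_{k,1},\qquad a_{k,j}=v_{k,j-1}-v_{k,j}\quad(2\le j\le2J),$$

$$w_k=v_{k,0}+J^{-1/2}\sum_{j=1}^{2J}v_{k,j}.$$

The $w_k$ are orthogonal to one another and to all the $a_{k',j}$, and $|w_k|=\sqrt3$. Adding $w_k$ to $x$ increases both $p_k$ and $t_k$ by 1.

Fix a $C^\infty$ function $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Then $(t-1)_+\le\chi(t)\le t_+$. Put

$$S_k=\frac1J\sum_{j=1}^{2J}\chi\big(J^{3/2}\langle a_{k,j},x\rangle-\omega\big),$$

$$G_k=\chi(-p_k-\omega)+5\chi(t_k-\omega)-\chi(p_k+4t_{k-1}-\omega),$$

$$F=18T\omega+\sum_{k=1}^T(S_k+G_k),\qquad f=nF.\tag{11}$$

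We first construct the coordinates.

**Lemma 4.1** *There is an orthogonal matrix $U$ such that, for all $k$, $j$ and $s$,*

$$|\langle a_{k,j},s\rangle|\le\frac{2\|s\|_U}{\sqrt n},\qquad\|w_k\|_U\le4.$$

*Proof* The $a_{k,j}$ are linearly independent, and in lexicographic order their Gram matrix is tridiagonal. The Gram–Schmidt process therefore produces orthonormal vectors $b_{k,j}$ such that each $a_{k,j}$ is a combination of at most two of them. Since $|a_{k,j}|\le\sqrt2$, the absolute values of the two coefficients add up to at most 2.

Take the vectors $b_{k,j}^T/\sqrt n$ as the first $2JT$ rows of $U$. Then $|\langle b_{k,j},s\rangle|\le\|s\|_U/\sqrt n$, which proves the first inequality.

At least $n/2$ rows remain. Let $m\in(n/4,n/2]$ be a power of two, so that $m\ge T$. The vectors $w_k/\sqrt3$ are orthonormal and orthogonal to the rows already chosen. We can thus complete $U$ so that $Uw_k/\sqrt3$ is $\sqrt{n/m}$ times the $k$-th column of a Hadamard matrix of order $m$, placed in $m$ of the remaining coordinates. Then $\|w_k\|_U\le2\sqrt3<4$. □

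The next lemma shows that $f$ satisfies Assumption A and is far from stationary until the last stage has been crossed.

**Lemma 4.2** *With $U$ as in Lemma 4.1:*

*(i) $F\ge0$ and $F(0)\le18T$;*

*(ii) inequality (2) holds with an absolute constant $L_0$;*

*(iii) $\mu_U(x)\ge1/8$ whenever $t_T\le\omega$.*

*Proof* (i) The inequality $\chi(t)\ge t-1$ gives

$$J^{3/2}\langle a_{k,i},x\rangle\le\chi\big(J^{3/2}\langle a_{k,i},x\rangle-\omega\big)+2\omega,$$

whose right-hand side is positive. Hence, for $1\le j\le2J$,

$$J^{-1/2}p_k-\langle v_{k,j},x\rangle=\sum_{i\le j}\langle a_{k,i},x\rangle\le J^{-1/2}(S_k+4\omega).$$

Summing over $j>J$ and multiplying by $J^{-1/2}$, we obtain $p_k\le t_k+S_k+4\omega$. Also,

$$G_k\ge5(t_k)_+-10\omega-(p_k)_+-4(t_{k-1})_+.$$

Since $S_k\ge0$, these inequalities imply

$$S_k+G_k\ge4(t_k)_+-4(t_{k-1})_+-14\omega.$$

The sum over $k$ is at least $-4\omega-14T\omega\ge-18T\omega$, so $F\ge0$. Finally, $F(0)=18T-\chi(3)$.

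(ii) It suffices to bound $D^3F(x)[w,s,s]$ for $|s|=1$ and $\|w\|_U=1$. Note that $|w|\le1$. Apart from $18T\omega$, each term of (11) has the form $c\chi(\ell)$ with $\ell(x)=\langle A,x\rangle-b\omega(x)$ and $|b|\le3$. Its third derivative is

$$c\chi'''D\ell[w]\,D\ell[s]^2-cb\chi''\big(D^2\omega[s,s]D\ell[w]+2D^2\omega[w,s]D\ell[s]\big)-cb\chi'D^3\omega[w,s,s].\tag{12}$$

In case (D), all derivatives of $\omega$ vanish. In case (R), we may use $T\le J^2$.

For the terms of the $S_k$ we have $c=1/J$. By Lemma 4.1,

$$|D\ell[w]|\le2J^{3/2}n^{-1/2}+J^{-2}\le3J^{-2}.$$

Since $\sum_{k,j}\langle a_{k,j},s\rangle^2\le4$, the sum of $D\ell[s]^2$ over these terms is $O(J^3)$. The first parts of (12) therefore add up to $O(J^{-1}J^{-2}J^3)=O(1)$. In case (R), the remaining parts are $O(J^{-1}J^{-4}J^{3/2})$ for each of $O(J^3)$ terms, so their sum is also $O(1)$.

For the terms of the $G_k$ we have $|c|\le5$. The vectors $A$ form three orthogonal families, with norms at most $\sqrt{17}$. Hence $|D\ell[w]|=O(1)$, and the sum of $D\ell[s]^2$ is $O(1)$. In case (R), the remaining parts of (12) are $O(J^{-4})$ for each of $3T$ terms, and $18T\omega$ contributes $O(TJ^{-6})$. This proves (ii).

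(iii) Let $k\ge1$ be the first index with $t_k\le\omega$. Then $t_{k-1}\ge\omega$. Differentiate $F$ along $w_k$, holding $\omega$ fixed for the moment. All the sums $S_i$ are constant in this direction, and $\chi'(t_k-\omega)=0$. The contribution of $G_{k+1}$, if present, is nonpositive. The derivative is thus at most

$$-\chi'(-p_k-\omega)-\chi'(p_k+4t_{k-1}-\omega).$$

If $p_k\le-\omega-1$, the first argument is at least 1. Otherwise the second exceeds $2\omega-1\ge1$. In either case the derivative is at most $-1$.

In case (R) we must add the effect of the change in $\omega$. The partial derivative of (11) with respect to $\omega$ has modulus at most $18T+2T+9T=29T$. The additional term is therefore at most $29\sqrt3\,T/J^2\le1/2$. Hence $\langle\nabla f(x),w_k\rangle\le-1/2$, and (iii) follows from $\|w_k\|_U\le4$. □

To describe how information is revealed, divide the vectors of stage $k$ into the $J+2$ blocks

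$$\{v_{k,0}\},\ \{v_{k,1}\},\ \dots,\ \{v_{k,J}\},\ \{v_{k,J+1},\dots,v_{k,2J}\}.$$

Number all blocks consecutively from 1 to $Q=(J+2)T$. Let $F_i$ be obtained from (11) by deleting every $\chi$-term that involves a block of index larger than $i$. Thus $F_i$ depends only on the first $i$ blocks.

**Lemma 4.3** *Let $1\le i\le Q$, and suppose that*

$$|\langle v,x\rangle|\le\frac{\omega(x)}{4J^{3/2}}\quad\text{for every vector }v\text{ in the blocks }i,\dots,Q.\tag{13}$$

*Then $F=F_i$ in a neighborhood of $x$, and $\mu_U(x)\ge1/8$.*

*Proof* Each $\chi$-term involves at most two blocks, and these are consecutive. All vectors in a deleted term therefore satisfy (13).

For a deleted term of $S_k$, the argument of $\chi$ is at most $-\omega/2$. The quantities $p$ and $t$ in a deleted term of $G_k$ satisfy $|p|\le\omega/(4J^{3/2})$ and $|t|\le\omega/(4J)$. (The term containing $t_0$ is never deleted.) As $J\ge2$, these arguments are also strictly negative. Hence all deleted terms vanish near $x$.

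The last block satisfies (13), so $t_T\le\omega$, and Lemma 4.2(iii) applies. □

**Theorem 4.1** *There are absolute constants $c,C>0$ with the following properties. Let $L,\delta,\varepsilon>0$ and $\Gamma=\delta L^{1/2}\varepsilon^{-3/2}$.*

*(a) Suppose $C\le\Gamma\le cn^{6/7}$. For every deterministic method, there are $f\in C^\infty$ and $U$ satisfying Assumption A such that $\mu_U>\varepsilon$ at each of the first $cn^{1/7}\Gamma$ selected points.*

*(b) Suppose $C\le\Gamma\le c(n/\ln n)^{2/7}$. For every randomized method, there are $f\in C^\infty$ and $U$ satisfying Assumption A such that, with probability at least $1-2/n$, $\mu_U>\varepsilon$ at each of the first $c(n/\ln n)^{1/7}\Gamma$ selected points.*

*Proof* We first work with the unscaled function (11). Simulate the method, answering at its $i$-th point $x_i$ with the value and derivatives of $nF_i$. Then $x_i$ depends only on the first $i-1$ blocks and on the random choices of the method.

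Suppose that $x_i$ satisfies (13), with index $i$, for every $i\le Q$. By Lemma 4.3 and induction, the simulation coincides with the run on $f$, and $\mu_U(x_i)\ge1/8$ for all $i\le Q$. We now secure this condition.

For (a), use the parameters (D). After seeing $x_i$, choose block $i$ orthogonal to the earlier blocks and to $x_1,\dots,x_i$. This is possible because $(2J+1)T+Q\le6JT\le n$. All the inner products in (13) are then zero.

For (b), use the parameters (R), and choose the orthonormal family uniformly at random. Condition on the first $i-1$ blocks and on the random choices of the method. Each vector $v$ of a remaining block is then uniform on the unit sphere of a subspace of dimension at least $n/2$. The spherical cap bound [3] gives

$$\Pr\big(|\langle v,x_i\rangle|>\eta|x_i|\big)\le2e^{-n\eta^2/4}.$$

Take $\eta=J^{-7/2}/4$. Since $\omega(x)\ge|x|/J^2$, the probability that $v$ violates (13) at $x_i$ is at most

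$$2e^{-n/(64J^7)}\le2n^{-3}.$$

There are at most $n^2$ pairs $(i,v)$, so all the conditions hold with probability at least $1-2/n$. By averaging, the same is true for some fixed orthonormal family.

It remains to scale. Put $\rho=4(L_0\varepsilon/L)^{1/2}$ and replace $f$ by $(L/L_0)\rho^3f(x/\rho)$. Then (2) holds with constant $L$, and the bound $\mu_U\ge1/8$ becomes $\mu_U\ge2\varepsilon$. By Lemma 4.2(i), the initial gap per variable is at most

$$1152\,TL_0^{1/2}L^{-1/2}\varepsilon^{3/2}.$$

This is at most $\delta$ for $T=\lfloor\Gamma/(1152L_0^{1/2})\rfloor$. If $C$ is large enough and $c$ is small enough, this value of $T$ satisfies (D) or (R), respectively, and $Q=(J+2)T$ is at least the stated number of points. □

Call a method *orthogonally invariant* if, for every orthogonal $V$, its points on $f(V\cdot)$ are distributed as $V^T$ times its points on $f$. Euclidean cubic regularization and the method of [15] have this property when their ambiguous choices, such as those of eigenvectors, are made uniformly at random. Such methods pay the factor $n^{1/7}$, up to a logarithm, even when the structure is in the original variables.

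**Corollary 4.1** *For an orthogonally invariant method, Theorem 4.1(b) holds with $U=I$.*

*Proof* Take one function (11) and change variables so that its matrix $U$ is the identity. For a uniformly random orthogonal $V$, the function $f(V\cdot)$ has a uniformly random orthonormal family, and $V$ serves as its matrix in Lemma 4.1. The proof of Theorem 4.1(b) applies to it. By invariance, the probability of failure equals that on $f$ with $U=I$. □

## 5 Final remarks

Under Assumption A, knowledge of the coordinates allows a number of evaluations independent of $n$. Without it, the cost grows by the factor $n^{1/7}$, up to logarithms, in the ranges of Theorem 4.1. The two ideas of [15], a variable norm and differences of Hessians, suffice to attain this factor. Here the differences enter the norm rather than the cubic term of the model.

The results have limits that suggest further work.

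- Stationarity is measured on average. The condition $\mu_U\le\varepsilon$ allows a few large partial derivatives, although at most a fraction $\eta$ of them exceed $\varepsilon/\eta$. We do not know the optimal exponents for stronger averages, or when the returned point must also improve on $f(x^0)$.
- The hard functions combine elements of two variables with a weak dense term. A smaller exponent may be possible for exactly partially separable functions.
- The Hessians of the hard functions grow with $n$. This is necessary, since under a uniform Hessian bound steepest descent has complexity $O(\varepsilon^{-2})$ independently of $n$.
- Algorithm 2.1 needs $L$ and $\varepsilon$, uses dense linear algebra, and has constants chosen to keep the proofs short. Adaptive versions and numerical tests remain to be done.
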